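# ON A CONVEX PROBLEM FOR WHICH NO SMOOTH TOTALLY CONVEX KERNEL GUARANTEES STRONG CONVERGENCE OF THE PROXIMAL POINT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The proximal point method with Bregman distances allows the kernel to be fitted to the objective. We show that this freedom cannot secure convergence in norm. On every infinite dimensional, separable, reflexive Banach space we construct a single convex, Lipschitz, $C^\infty$ objective with a unique minimizer and the following property. For every Fréchet differentiable, totally convex kernel with bounded Bregman level sets, the method converges weakly but not strongly from all initial points outside a $\sigma$-compact set. The regularization parameters are bounded and may tend to zero, but no faster than a rate fixed before the objective is built.

The conclusion extends to all primal and dual bounded iterations whose dual steps are nonnegative combinations of negative gradients, under prescribed bounds on the steps and on the objective values. In Hilbert spaces this includes Nesterov's method, in every equivalent inner product. We also construct a hyperplane and a convex body for which alternating Bregman projections fail to converge in norm, for every such kernel and all initial points outside a $\sigma$-compact set.

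**Keywords:** Proximal point method, Bregman distance, Totally convex function, Strong convergence, Alternating projections, Accelerated gradient method.

## 1. INTRODUCTION

Let $g$ be a proper, lower semicontinuous, convex function which attains its minimum on a Hilbert space, and let $\{\omega_k\}$ be a bounded sequence of positive numbers. The iterates

$$x^{k+1}=\operatorname{argmin}\{g(x)+(\omega_k/2)\|x-x^k\|^2\} \tag{1.1}$$

converge weakly to a minimizer of $g$. Rockafellar [20] asked whether they always converge strongly. Güler [13] showed that they do not, by using an example of Baillon [1] for the gradient flow. Hundal [14] obtained the corresponding counterexample for alternating projections. His construction was simplified in [18], and it led to further examples for (1.1) in [4] and [6].

Each of these examples is built for one inner product. However, the geometry in (1.1) is a part of the algorithm, and it can be changed. On a reflexive Banach space $B$ one may choose a differentiable convex function $f$, called the kernel, and iterate

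$$x^{k+1}=T_{\omega_k}(x^k),\qquad T_\omega(x)=\operatorname{argmin}\{g(y)+\omega D_f(y,x);\ y\in B\}. \tag{1.2}$$

Here

$$D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle \tag{1.3}$$

is the Bregman distance [8]. Butnariu and Iusem [10] analyzed (1.2), and a parallel version of it, for totally convex kernels. They stressed that $f$ can be fitted both to the space and to the objective. Fitting the kernel has since become a standard device, in finite dimensional optimization [2] as well as in function spaces [16]. The convergence theory in Banach spaces was developed further in [3], [9] and [11].

The conditions for strong convergence in [10, Theorem 2] all amount to compactness of the bounded parts of the feasible set, and the question of relaxing the conditions of that theorem was raised there. Strong convergence without compactness can be forced by changing the algorithm, as in [21] and [15]. This leaves the following question about (1.2) itself.

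*Given the objective $g$, can one always fit a kernel $f$ to it so that the method converges strongly?*

The examples above do not settle this, since the geometry is now chosen after the objective. The kernel may use full knowledge of $g$ and of its minimizer, and it need not have any uniform modulus of convexity or smoothness.

We show that the answer is negative in every infinite dimensional, separable, reflexive space. Once a lower bound for the decay of the parameters is prescribed, one smooth objective defeats all the kernels admitted in [10]. Moreover, for each kernel the initial points which lead to strong convergence lie in a countable union of compact sets (Corollary 1).

The obstruction is not special to proximal steps. Theorem 1 applies to any sequence for which $f'(x^k)-f'(x^{k+1})$ is a nonnegative combination of gradients of $g$, evaluated at arbitrary points. It requires only boundedness, and prescribed bounds on the coefficients and on the values $g(x^k)$. In Hilbert spaces this covers gradient steps, momentum and averaging (Proposition 1). Theorem 2 is a version of Hundal's theorem in which a single pair of sets serves for all kernels. To our knowledge, no counterexample valid for all kernels was previously available, even in Hilbert space.

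Two ingredients of the proof are classical. The first, which underlies [14] and [18], is that a point can be carried a long way by slowly turning constraints while losing little of its distance to the origin. The second is that an interior point of a system of constraints bounds the total size of the corrections, as in the theory of Fejér monotone sequences [5, Chapter 5]. For an unknown kernel the trajectory cannot be computed. We therefore combine these ideas into an estimate which involves only the duality pairing and does not mention the kernel (Lemma 4).

The results are stated in Section 2 and proved in Section 3. Section 4 contains applications, shows that the restrictions on the steps are needed, and describes what fitting the kernel can achieve.

## 2. A CONVERGENCE ANALYSIS FOR ALL KERNELS AT ONCE

We work under the following conventions.

(A) $B$ is a real, infinite dimensional, separable, reflexive Banach space.

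(B) A *kernel* is a convex, Fréchet differentiable function $f:B\to\mathbb R$ which is totally convex, and for which the sets $\{y\in B;\ D_f(x,y)\le\beta\}$ are bounded for all $x\in B$ and $\beta\ge0$.

Total convexity means that

$$\nu_f(x,t):=\inf\{D_f(y,x);\ \|y-x\|=t\}>0\qquad(x\in B,\ t>0). \tag{2.1}$$

Thus (B) is the standing hypothesis on $f$ in [10] for a problem without constraints.

A set is *$\sigma$-compact* if it is a countable union of norm compact sets. By Baire's theorem, the complement of such a set in $B$ is a dense $G_\delta$ set.

Fix two sequences of positive numbers $\{\theta_k\}_{k\ge0}$ and $\{\rho_k\}_{k\ge0}$ with $\rho_k\to0$. The first may grow arbitrarily fast and the second may decay arbitrarily slowly. Let $g:B\to\mathbb R$ be convex and differentiable, with a minimizer, and denote by $\Gamma(g)$ the closed convex hull of $g'(B)$. We call $\{x^k\}_{k\ge0}$ a *forward sequence* for $g$ and $f$ if there is a positive integer $R$ such that, for all $k$,

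$$\|x^k\|\le R,\qquad \|f'(x^k)\|\le R, \tag{2.2}$$

$$f'(x^k)-f'(x^{k+1})\in R\theta_k\,\Gamma(g), \tag{2.3}$$

$$g(x^k)-\min g\le R\rho_k. \tag{2.4}$$

Since $0\in\Gamma(g)$, condition (2.3) allows any nonnegative combination of gradients whose coefficients add up to at most $R\theta_k$. No rule is imposed for choosing the coefficients or the points at which the gradients are evaluated.

**Theorem 1.** *Given $B$, $\{\theta_k\}$ and $\{\rho_k\}$, there is a convex function $g:B\to\mathbb R$ with the following properties.*

(I) *The function $g$ is of class $C^\infty$, each of its derivatives of order at least one is bounded on $B$, and its only minimizer is $0$.*

(II) *For every kernel $f$ there is a $\sigma$-compact set $N_f\subset B$ such that every forward sequence for $g$ and $f$ with $x^0\notin N_f$ converges weakly to $0$ and satisfies*

$$\liminf_{k\to\infty}\|x^k\|>0. \tag{2.5}$$

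The function $g$ does not depend on the kernel, and the set $N_f$ does not depend on the method which generates the sequence. For the proximal point method we obtain the following.

**Corollary 1.** *Let $\{\alpha_k\}$ be any sequence in $(0,1]$. There is a convex function $g$ satisfying Theorem 1*(I) *such that, for every kernel $f$, there is a $\sigma$-compact set $N_f$ with the following property. If*

$$\sup_k\omega_k<\infty,\qquad \inf_k\omega_k/\alpha_k>0, \tag{2.6}$$

*and $x^0\notin N_f$, then the sequence* (1.2) *converges weakly to $0$ and satisfies* (2.5).

*Moreover, for each kernel and each sequence of parameters satisfying* (2.6), *the initial points for which* (2.5) *holds contain a dense open set.*

The choice $\alpha_k=1$ covers all parameters which stay in a compact subinterval of $(0,\infty)$. The choice $\alpha_k=1/k!$ also covers all polynomial and geometric rates of decay.

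Our second theorem concerns feasibility problems. The *Bregman projection* $P_C^f(x)$ of $x$ onto a nonempty closed convex set $C$ is the minimizer of $D_f(\cdot,x)$ over $C$.

**Theorem 2.** *There are a closed hyperplane $H\subset B$ and a closed convex set $C\subset B$ with nonempty interior such that $H\cap C=\{0\}$ and the following holds. For every kernel $f$ there is a $\sigma$-compact set $N'_f\subset B$ such that, if $x^0\notin N'_f$, then the sequence*

$$x^{k+1}=P_H^f\big(P_C^f(x^k)\big) \tag{2.7}$$

*has no strongly convergent subsequence.*

## 3. PROOFS OF THEOREMS 1 AND 2

The first two lemmas contain what we need to know about kernels. The next two construct the objective and do not involve a kernel.

We shall use the identity

$$D_f(z,x)=D_f(z,y)+D_f(y,x)+\langle f'(y)-f'(x),z-y\rangle. \tag{3.1}$$

Taking $z=0$ and exchanging $x$ and $y$ gives

$$D_f(0,x)-D_f(0,y)\le\langle f'(x)-f'(y),x\rangle. \tag{3.2}$$

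Since $D_f(\cdot,x)$ is convex and vanishes at $x$, we also have

$$D_f(y,x)\ge\frac{\nu_f(x,t)}{t}\,\|y-x\|\qquad\text{if }\|y-x\|\ge t>0. \tag{3.3}$$

In particular, $D_f(\cdot,x)$ is coercive, and $D_f(y^n,x)\to0$ implies $y^n\to x$. A kernel is strictly convex. By reflexivity, Bregman projections are therefore well defined, and so is $T_\omega$ whenever $g$ is proper, lower semicontinuous, convex and bounded from below.

**Lemma 1.** *Let $f$ be a kernel.*

(i) *The map $f'$ is a homeomorphism of $B$ onto an open subset of $B^*$, for the norm topologies.*

(ii) *There is a nondecreasing function $\eta:[0,\infty)\to[0,\infty)$, with $\eta(\delta)\to0$ as $\delta\to0$, such that*

$$\|f'(x)-f'(0)\|\le\eta(D_f(0,x))\qquad(x\in B).$$

**Proof.** (i) The derivative of a Fréchet differentiable convex function is norm continuous. We have $D_f(y,x)\le\langle f'(y)-f'(x),y-x\rangle$. Hence (3.3) gives

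$$\|f'(y)-f'(x)\|\ge\nu_f(x,t)/t\qquad\text{if }\|y-x\|\ge t.$$

Thus $f'$ is injective and its inverse is continuous.

If $\|v\|<\nu_f(x,1)$, then the continuous convex function $y\mapsto D_f(y,x)-\langle v,y\rangle$ is coercive, by (3.3). At its minimizer we have $f'(y)=f'(x)+v$. So the range of $f'$ is open.

(ii) By (3.1),

$$0\le D_f(y,x)=D_f(y,0)+D_f(0,x)-\langle f'(x)-f'(0),y\rangle. \tag{3.4}$$

The asserted inequality therefore holds with

$$\eta(\delta)=\inf_{t>0}\frac1t\Big(\delta+\sup_{\|y\|=t}D_f(y,0)\Big).$$

The supremum is $o(t)$ as $t\to0$, by Fréchet differentiability at $0$. Hence $\eta$ is finite and tends to zero with $\delta$. □

The next lemma is the source of the exceptional sets.

**Lemma 2.** *Let $f$ be a kernel. For integers $J\ge J_0$, let $Q_J\subset B^*$ be compact and let $\delta_J>0$, with $\delta_J\to0$. Consider the points $x\in B$ such that, for every $J\ge J_0$, there is $y\in B$ with*

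$$f'(x)-f'(y)\in Q_J,\qquad D_f(0,y)\le\delta_J. \tag{3.5}$$

*All these points lie in one closed, nowhere dense, $\sigma$-compact set.*

**Proof.** Let $U$ be the closed unit ball of $B^*$. By Lemma 1(ii), each such $x$ satisfies

$$f'(x)\in A:=\bigcap_{J\ge J_0}\big(f'(0)+Q_J+\eta(\delta_J)U\big).$$

The set $A$ is closed and totally bounded, hence compact. Its preimage under $f'$ is closed. This preimage has empty interior, because $f'$ is an open map and $B^*$ is infinite dimensional. Finally, $A\cap f'(B)$ is an open subset of the compact metric space $A$, so it is $\sigma$-compact. Its image under the continuous map $(f')^{-1}$ is $\sigma$-compact too. □

We now construct the objective. In Lemmas 3 and 4, $X$ is any infinite dimensional separable Banach space. We start with a system of homogeneous inequalities which has only the zero solution, although each finite subsystem can be satisfied strictly.

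**Lemma 3.** *There are functionals $q_j\in X^*$ of norm one and vectors $c_j\in X$, $j\ge1$, such that*

(i) *if $\langle q_j,x\rangle\le0$ for all $j$, then $x=0$;*

(ii) *$\langle q_l,c_j\rangle=1$ for $1\le l\le j+1$.*

**Proof.** There is a linearly independent sequence $\{e_j^*\}_{j\ge1}$ in $X^*$ which separates the points of $X$. Rescale it so that $\|e_j^*\|\to0$. Put $e_0^*=0$ and

$$q_j=\frac{e_{j-1}^*-e_j^*}{\|e_{j-1}^*-e_j^*\|}.$$

The inequalities in (i) say that $0\le\langle e_1^*,x\rangle\le\langle e_2^*,x\rangle\le\cdots$. These numbers tend to zero. So they all vanish, and $x=0$. The $q_j$ are linearly independent, and this gives (ii). □

We add redundant inequalities, so that consecutive ones differ very little. Choose positive integers

$$n_j\ge2^j\|c_j\|. \tag{3.6}$$

Divide the positive integers into consecutive blocks $I_1,I_2,\dots$ of lengths $n_1,n_2,\dots$. Note that $\min I_j\ge j$. For $i=\min I_j+s$, with $0\le s<n_j$, put

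$$p_i=q_j+\frac{s}{n_j}(q_{j+1}-q_j).$$

Then $\|p_i\|\le1$. For $i\in I_j$ we have

$$\|p_{i+1}-p_i\|\le\frac2{n_j},\qquad \langle p_l,c_j\rangle=1\quad(1\le l\le i+1). \tag{3.7}$$

The second relation holds because these $p_l$ are convex combinations of $q_1,\dots,q_{j+1}$.

Let $\psi(r)=re^{-1/r}$ for $r>0$ and $\psi(r)=0$ for $r\le0$. For $r>0$,

$$\psi'(r)=(1+1/r)e^{-1/r},\qquad \psi''(r)=r^{-3}e^{-1/r}.$$

Thus $\psi$ is convex and $C^\infty$, we have $0\le\psi'\le1$, and each higher derivative is bounded.

Next we choose weights $w_i>0$ and times $k_i$ alternately. Put $k_0=0$ and $w_1=1/2$. Suppose that $k_{i-1}$ and $w_i$ have been chosen, and let $j$ be such that $i\in I_j$. Choose an integer $k_i>k_{i-1}$ with

$$i\rho_k<w_i\,\psi(1/n_j)\qquad\text{for all }k\ge k_i. \tag{3.8}$$

Then choose $w_{i+1}>0$ with

$$w_{i+1}\le w_i/2,\qquad w_{i+1}\sum_{k<k_i}\theta_k\le2^{-i}. \tag{3.9}$$

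Define

$$g(x)=\sum_{i=1}^\infty w_i\,\psi(\langle p_i,x\rangle). \tag{3.10}$$

Since $\sum w_i\le1$, the series may be differentiated term by term any number of times. Hence $g$ is convex, 1-Lipschitz and $C^\infty$, and its derivatives of each positive order are bounded. Every $q_j$ occurs among the $p_i$. By Lemma 3(i), it follows that $g(x)>0=g(0)$ for $x\ne0$.

The set

$$G=\Big\{\sum_{i=1}^\infty t_iw_ip_i;\ 0\le t_i\le1\Big\}\subset X^*$$

is convex and contains $g'(X)$. It is compact, being a continuous image of $[0,1]^{\mathbb N}$. Thus $\Gamma(g)\subset G$.

Finally, put $K_j=k_{\min I_j}$, so that $K_j\ge j$. The following estimate is the main step of the paper.

**Lemma 4.** *Let $R$ be a positive integer. Suppose that $y^k\in X$ and $v^k\in X^*$ satisfy, for all $k\ge0$,*

$$\|y^k\|\le R,\quad \|v^k\|\le R,\quad v^k-v^{k+1}\in R\theta_kG,\quad g(y^k)\le R\rho_k.$$

*Then, for all integers $J\ge R$ and $N\ge K_J$,*

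$$\sum_{k=K_J}^{N}\langle v^k-v^{k+1},y^k\rangle\le22R^2\,2^{-J}. \tag{3.11}$$

**Proof.** Write

$$v^k-v^{k+1}=\sum_{l\ge1}m_{k,l}\,p_l,\qquad 0\le m_{k,l}\le R\theta_kw_l.$$

Fix $j\ge R$. Each time $k$ with $K_j\le k<K_{j+1}$ satisfies $k_i\le k<k_{i+1}$ for exactly one $i\in I_j$. For this $i$, put

$$a_k=\sum_{l\le i+1}m_{k,l},\qquad \tau_k=\sum_{l\ge i+2}m_{k,l}.$$

First we show that the later inequalities receive little weight. By (3.9), $\tau_k\le2R\theta_kw_{i+2}$, and therefore

$$\sum_{k_i\le k<k_{i+1}}\tau_k\le R\,2^{-i}.$$

Summing over $i\in I_j$ gives

$$\sum_{K_j\le k<K_{j+1}}\tau_k\le R\,2^{1-j}\le R. \tag{3.12}$$

Next we bound the total weight of the earlier inequalities. By (3.7),

$$a_k\le\langle v^k-v^{k+1},c_j\rangle+\tau_k\|c_j\|.$$

The pairings on the right telescope when we sum over $k$. Using (3.12), we get

$$\sum_{K_j\le k<K_{j+1}}a_k\le3R\|c_j\|. \tag{3.13}$$

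Lastly, the earlier inequalities are almost satisfied at $y^k$. Let $l\le i$. Since $R\le j\le i$, relation (3.8) gives

$$w_l\,\psi(\langle p_l,y^k\rangle)\le g(y^k)\le i\rho_k<w_i\,\psi(1/n_j)\le w_l\,\psi(1/n_j).$$

As $\psi$ is nondecreasing, $\langle p_l,y^k\rangle\le1/n_j$. The first relation in (3.7) then yields

$$\langle p_{i+1},y^k\rangle\le\frac{1+2R}{n_j}\le\frac{3R}{n_j}.$$

The coefficients $m_{k,l}$ are nonnegative, so

$$\langle v^k-v^{k+1},y^k\rangle\le\frac{3R}{n_j}\,a_k+R\tau_k. \tag{3.14}$$

The right hand side of (3.14) is nonnegative. By (3.6), (3.12) and (3.13), its sum over $K_j\le k<K_{j+1}$ is at most

$$\frac{9R^2\|c_j\|}{n_j}+2R^2\,2^{-j}\le11R^2\,2^{-j}.$$

Summing over $j\ge J$ proves (3.11). □

In view of (3.2), this estimate says that the Bregman distance to the solution can hardly decrease after time $K_J$, whatever the kernel is. Before that time, the dual iterates can move only within a translate of a fixed compact set. These two facts give Theorem 1.

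**Proof of Theorem 1.** Take $X=B$ and define $g$ by (3.10). Part (I) was proved above.

Let $f$ be a kernel and let $\{x^k\}$ satisfy (2.2)–(2.4) with constant $R$. The sequence is bounded, and by weak lower semicontinuity its weak accumulation points minimize $g$. Hence it converges weakly to $0$.

Suppose that (2.5) fails. By continuity of $f$ and $f'$, we have $\liminf_k D_f(0,x^k)=0$. Apply (3.2), and Lemma 4 with $y^k=x^k$ and $v^k=f'(x^k)$. For $J\ge R$ and $N\ge K_J$ we obtain

$$D_f(0,x^{K_J})-D_f(0,x^{N+1})\le22R^2\,2^{-J}.$$

Letting $N\to\infty$ along a suitable subsequence gives

$$D_f(0,x^{K_J})\le\delta_J:=22R^2\,2^{-J}.$$

On the other hand, (2.3) and the convexity of $G$ give

$$f'(x^0)-f'(x^{K_J})\in Q_J:=\Big(R\sum_{k<K_J}\theta_k\Big)G.$$

The numbers $\delta_J$ and the compact sets $Q_J$ depend on the sequence only through $R$. By Lemma 2, $x^0$ belongs to a closed, nowhere dense, $\sigma$-compact set $N_{f,R}$ determined by $f$ and $R$. The set $N_f=\bigcup_{R\ge1}N_{f,R}$ has the required property. □

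To deduce the corollary we recall the basic properties of a proximal step (cf. [10, Lemmas 2 and 3]). They hold for every proper, lower semicontinuous, convex $g$ which is bounded from below. If $y=T_\omega(x)$, then $g(y)\le g(x)$ and

$$\omega\,[f'(x)-f'(y)]\in\partial g(y). \tag{3.15}$$

Together with (3.1), this gives

$$D_f(z,x)-D_f(z,y)\ge\frac{g(y)-g(z)}{\omega}\qquad(z\in\operatorname{dom}g). \tag{3.16}$$

**Proof of Corollary 1.** Use the construction with $\theta_k=1/\alpha_k$ and $\rho_k=1/(k+1)$. Fix a kernel and parameters satisfying (2.6), and put $b=\sup_k\omega_k$.

For $\beta>0$, the set $U_\beta=\{x;\ D_f(0,x)<\beta\}$ is open and bounded. The map $f'$ is bounded on it, by Lemma 1(ii). If $x^0\in U_\beta$, then (3.16) with $z=0$ shows that all the iterates stay in $U_\beta$ and that

$$k\,g(x^k)\le\sum_{l=1}^kg(x^l)\le b\beta. \tag{3.17}$$

Also $g(x^0)\le\|x^0\|$, and (3.15) reads

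$$f'(x^k)-f'(x^{k+1})=g'(x^{k+1})/\omega_k.$$

Thus all the sequences which start in $U_\beta$ are forward sequences, with a common constant $R(\beta)$. Since the sets $U_\beta$ cover $B$, the first assertion follows from Theorem 1. The proof of that theorem shows that (2.5) holds on the dense open set $\bigcup_{\beta>0}(U_\beta\setminus N_{f,R(\beta)})$. □

For alternating projections we have no rate of convergence which is independent of the kernel. We get around this by sampling the iterates according to the sum of the Lagrange multipliers.

**Proof of Theorem 2.** Choose $\ell\in B^*$ and $e\in B$ with $\ell(e)=1$. Put $H=\ker\ell$ and $\pi x=x-\ell(x)e$. Construct $g$ and $G$ on $X=H$, with $\theta_k=2^k$ and $\rho_k=2^{-k}$, and let

$$C=\{x\in B;\ g(\pi x)\le\ell(x)\}.$$

This set is closed and convex, $e$ is an interior point of it, and $H\cap C=\{0\}$.

Since $r\psi'(r)-\psi(r)=\psi(r)/r$ for $r>0$, we have, for every $M>0$,

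$$\langle g'(y),y\rangle-g(y)\ge g(y)/M\qquad(y\in H,\ \|y\|\le M). \tag{3.18}$$

For integers $R\ge1$ and $n\ge0$, put

$$Q(R,n)=\{v\in B^*;\ \|v\|\le R,\ v|_H\in R\,2^nG\}.$$

These sets increase with $n$. They are compact, because $v\mapsto(v|_H,\langle v,e\rangle)$ is an isomorphism of $B^*$ onto $H^*\times\mathbb R$.

Fix a kernel $f$, and suppose that the sequence (2.7) has a strongly convergent subsequence. We claim that there is an integer $R$ such that, for every $J\ge R$, some $y\in B$ satisfies

$$f'(x^0)-f'(y)\in Q(R,K_J),\qquad D_f(0,y)\le24R^2\,2^{-J}. \tag{3.19}$$

The theorem follows from this claim by applying Lemma 2 and taking the union over $R$.

Write $y^k=P_C^f(x^k)$. Since $e$ satisfies the inequality defining $C$ strictly, the optimality conditions for the two projections are

$$f'(x^k)-f'(y^k)=\mu_k\,[g'(\pi y^k)\circ\pi-\ell],\qquad [f'(y^k)-f'(x^{k+1})]\big|_H=0. \tag{3.20}$$

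Here $\mu_k\ge0$, and $\ell(y^k)=g(\pi y^k)$ whenever $\mu_k>0$. By (3.1), we have $D_f(0,x^{k+1})\le D_f(0,y^k)$ and

$$D_f(0,x^k)-D_f(0,y^k)=D_f(y^k,x^k)+\mu_k\big[\langle g'(\pi y^k),\pi y^k\rangle-g(\pi y^k)\big]\ge0.$$

So $D_f(0,\cdot)$ is nonincreasing along $x^0,y^0,x^1,y^1,\dots$. By (B) and Lemma 1(ii), these points and their images under $f'$ are bounded. Summing the last identity and using (3.18), we get

$$\sum_kD_f(y^k,x^k)<\infty,\qquad S:=\sum_k\mu_k\,g(\pi y^k)<\infty. \tag{3.21}$$

Evaluating the first equation of (3.20) at $e$ shows that there is $L>0$ with $\mu_k\le L$ for all $k$.

Let $\bar x\in H$ be the strong limit of a subsequence of $\{x^k\}$. Along that subsequence,

$$D_f(y^k,\bar x)=D_f(y^k,x^k)+D_f(x^k,\bar x)+\langle f'(x^k)-f'(\bar x),y^k-x^k\rangle\to0.$$

Hence $y^k\to\bar x$ along it, and $\bar x\in H\cap C=\{0\}$. By monotonicity, the whole sequences $D_f(0,x^k)$ and $D_f(0,y^k)$ tend to zero.

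Suppose first that $\sum\mu_k<\infty$. By (3.20), there is $R$ such that $f'(x^0)-f'(x^k)\in Q(R,0)$ for all $k$. Then (3.19) holds with $y=x^k$ for $k$ large.

Now suppose that $\sum\mu_k=\infty$, and put $s_k=\mu_0+\dots+\mu_k$. For $n\ge1$, consider the indices $k$ with $L2^n\le s_k<L2^{n+1}$. Their multipliers add up to at least $L2^n-L\ge L2^{n-1}$. By (3.21), one of these indices, say $k(n)$, satisfies

$$\mu_{k(n)}>0,\qquad g(\pi y^{k(n)})\le(2S/L)\,2^{-n}.$$

Put $k(0)=0$, $z^n=y^{k(n)}$ and $v^n=f'(z^n)|_H$. The indices $k(n)$ are strictly increasing, and (3.20) gives

$$v^n-v^{n+1}=\sum_{k(n)<l\le k(n+1)}\mu_l\,g'(\pi y^l)\in L2^{n+2}G,\qquad f'(x^0)|_H-v^n\in L2^{n+1}G.$$

For $n\ge1$ we also have $z^n=\pi z^n+g(\pi z^n)e$. Consequently, if $R$ is large enough, then the sequences $\{\pi z^n\}$ and $\{v^n\}$ satisfy the hypotheses of Lemma 4, we have $f'(x^0)-f'(z^n)\in Q(R,n)$, and

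$$\langle f'(z^n)-f'(z^{n+1}),z^n\rangle\le\langle v^n-v^{n+1},\pi z^n\rangle+R\,2^{-n}\qquad(n\ge1).$$

Sum this inequality from $n=K_J$ onwards, where $J\ge R$. Using (3.2), Lemma 4 and $D_f(0,z^n)\to0$, we obtain

$$D_f(0,z^{K_J})\le22R^2\,2^{-J}+2R\,2^{-K_J}\le24R^2\,2^{-J}.$$

Thus (3.19) holds with $y=z^{K_J}$. □

## 4. COMMENTS AND APPLICATIONS

We first apply Theorem 1 in a Hilbert space. There, choosing a quadratic kernel means choosing an equivalent inner product, that is, a fixed preconditioner.

**Proposition 1.** *On an infinite dimensional separable Hilbert space there is a convex function $g$, satisfying Theorem 1*(I), *with the following property. Choose any equivalent inner product. Let $\nabla g$ be the corresponding gradient, let $L$ be its Lipschitz constant, and let $0<s\le1/L$. Then there is a $\sigma$-compact set such that, for $x^0$ outside it, each of the following sequences converges weakly but not strongly to $0$.*

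(a) *The parallel proximal point method of* [10],

$$x^{k+1}=\int T_\omega(x^k)\,d\lambda_k(\omega),$$

*where $f=\frac12\|\cdot\|^2$ for the chosen inner product, and the $\lambda_k$ are Borel probability measures on a fixed interval $[a,b]\subset(0,\infty)$.*

(b) *The gradient method $x^{k+1}=x^k-s\nabla g(x^k)$.*

(c) *Nesterov's method* [19], [7], *in which $y^0=x^0$, $t_0=1$ and*

$$x^{k+1}=y^k-s\nabla g(y^k),\qquad t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),$$

$$y^{k+1}=x^{k+1}+\frac{t_k-1}{t_{k+1}}\,(x^{k+1}-x^k).$$

(d) *The Cesàro means of any of these sequences.*

**Proof.** Take $g$ from (3.10), with $\theta_k=k+1$ and $\rho_k=(k+1)^{-1/2}$. Identify the space with its dual through the chosen inner product, so that $f'(x)=x$. By Theorem 1, it suffices to check that all the sequences are forward sequences.

In (a), relation (3.15) gives $x^k-x^{k+1}\in a^{-1}\Gamma(g)$. Jensen's inequality and (3.16) give

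$$g(x^{k+1})\le g(x^k),\qquad \tfrac12\|x^{k+1}\|^2+g(x^{k+1})/b\le\tfrac12\|x^k\|^2.$$

So the sequence is bounded and $g(x^k)=O(1/k)$.

In (b), we have $x^k-x^{k+1}\in s\Gamma(g)$. The same two inequalities hold with $1/b$ replaced by $s$, by the standard descent estimate.

In (c), the momentum coefficients lie in $[0,1]$. By induction, $x^k-x^{k+1}\in s(k+1)\Gamma(g)$. The analysis in [7, Section 4] gives $t_k\ge(k+2)/2$ and

$$2s\,t_k^2\,g(x^{k+1})+\|t_kx^{k+1}-(t_k-1)x^k\|^2\le\|x^0\|^2.$$

Hence $g(x^k)=O(k^{-2})$ and, by induction, $\|x^k\|\le\|x^0\|$.

For (d), let $\{x^k\}$ be a forward sequence with constant $R$, and put $\bar x^k=(x^0+\dots+x^k)/(k+1)$. Then

$$\bar x^k-\bar x^{k+1}=\sum_{l=0}^k\frac{l+1}{(k+1)(k+2)}\,(x^l-x^{l+1})\in R\theta_k\Gamma(g).$$

By convexity, $\|\bar x^k\|\le R$ and $g(\bar x^k)\le2R\rho_k$. □

The next result shows that neither the bound on the steps nor their sign can be omitted from the hypotheses. It also shows that the set $N_f$ in Theorem 1 is necessarily dense. The first two parts rest on the usual argument for Tikhonov regularization.

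**Proposition 2.** *Let $g$ be given by* (3.10) *on $B$, and let $f$ be a kernel.*

(i) *For every $x^0$ there are parameters $\omega_k\in(0,1]$ for which the sequence* (1.2) *converges strongly to $0$.*

(ii) *For every $x^0$, the sequence $x^k=T_{1/k}(x^0)$, $k\ge1$, converges strongly to $0$. It satisfies* (2.2), *the estimate $g(x^k)=O(1/k)$, and*

$$f'(x^k)-f'(x^{k+1})=(k+1)\,g'(x^{k+1})-k\,g'(x^k).$$

(iii) *The initial points of strongly convergent forward sequences are dense in $B$.*

**Proof.** Fix $x$ and let $y_\omega=T_\omega(x)$. Comparison with the point $0$ gives

$$g(y_\omega)+\omega D_f(y_\omega,x)\le\omega D_f(0,x). \tag{4.1}$$

Hence $y_\omega$ is bounded and tends weakly to $0$ as $\omega\to0$. By (3.4) and (4.1),

$$D_f(y_\omega,0)\le\langle f'(x)-f'(0),y_\omega\rangle\to0.$$

So $y_\omega\to0$ strongly. For (i), choose $\omega_k$ so small that $\|x^{k+1}\|\le2^{-k}$. Part (ii) follows from the same convergence, together with (4.1) and (3.15).

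For (iii), note that $\langle g'(x),x\rangle\ge g(x)>0$ for $x\ne0$. By separation and reflexivity, the convex cone generated by $\Gamma(g)$ is dense in $B^*$. By Lemma 1(i), the points $x^0$ for which $f'(x^0)-f'(0)$ lies in this cone are dense in $B$. For each of them, $x^0,0,0,\dots$ is a forward sequence. □

Butnariu and Iusem also asked about superlinear convergence. If the kernel may be fitted to the problem, and the convergence is required to be locally uniform in the initial point, there is an exact criterion. The idea of raising the order of convergence by flattening the penalty goes back to Kort and Bertsekas [17].

**Proposition 3.** *Let $g:B\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, with a unique minimizer $z$. The following statements about* (1.2) *are equivalent.*

(a) *Every minimizing sequence of $g$ converges strongly to $z$.*

(b) *There are a kernel and a constant $L$ with the following property. For every bounded sequence of positive parameters, $x^k\to z$ uniformly for $x^0$ in bounded sets, and each trajectory satisfies $\|x^{k+1}-z\|\le L\|x^k-z\|^2$ for all large $k$.*

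(c) *For some kernel and some sequence of positive parameters, $x^k\to z$ uniformly for $x^0$ in some ball centered at $z$.*

**Proof.** We may assume that $z=0$ and $g(0)=0$. Clearly (b) implies (c).

Suppose that (a) holds. A separable reflexive space has an equivalent norm $|\cdot|$ which is locally uniformly convex and Fréchet differentiable away from $0$ [12, Chapter II]. For $t>0$ put

$$\kappa(t)=\min\Big\{1,\ \inf_{|x|=t}g(x)/t\Big\}.$$

This function is positive by (a), and nondecreasing by convexity. Define

$$\varphi(t)=\int_0^t\kappa(s^2)\,ds,\qquad \Phi(t)=\int_0^t\varphi(s)\,ds,\qquad f(x)=\Phi(|x|).$$

The function $\varphi$ is continuous, strictly increasing and unbounded, and $\varphi(t)\le t\kappa(t^2)$. The function $f$ is convex and Fréchet differentiable.

Let $j(x)$ be the derivative of $|\cdot|$ at $x\ne0$, and put $j(0)=0$. Then

$$D_f(y,x)=D_\Phi(|y|,|x|)+\varphi(|x|)\big(|y|-\langle j(x),y\rangle\big),$$

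and both terms are nonnegative. If $D_f(y^n,x)\to0$, it follows that $|y^n|\to|x|$ and $|x+y^n|\to2|x|$. Hence $y^n\to x$, and so $f$ is totally convex. For $|y|\ge|x|+1$ we have

$$D_f(x,y)\ge D_\Phi(|x|,|y|)\ge\varphi(|y|)-\varphi(|x|+1).$$

Thus the level sets in (B) are bounded, and $f$ is a kernel.

Let $\omega_k\le b$. As in (3.17), for $k\ge1$ we have

$$g(x^k)\le bD_f(0,x^0)/k\le b\,|x^0|\,\varphi(|x^0|)/k.$$

By (a), this gives uniform convergence on bounded sets.

Now let $y=T_\omega(x)$, with $\omega\le b$ and $0<|x|<1/b$. By (3.15),

$$g(y)\le\omega\langle f'(x)-f'(y),y\rangle\le b\,\varphi(|x|)\,|y|.$$

If $y\ne0$, this gives $\kappa(|y|)\le b|x|\,\kappa(|x|^2)<\kappa(|x|^2)$. Therefore $|y|\le|x|^2$. Since $T_\omega(0)=0$ and the two norms are equivalent, (b) follows.

Finally, suppose that (c) holds and (a) fails. By convexity, there are $r>0$ and points $u^n$ in the ball of (c) such that $\|u^n\|=r$ and $g(u^n)\to0$. Start the method at $x^0=u^n$. Relations (3.4) and (3.16) give

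$$\nu_f(0,r)-r\|f'(x^k)-f'(0)\|\le D_f(u^n,x^k)\le g(u^n)\sum_{l<k}\frac1{\omega_l}.$$

By (c) and the continuity of $f'$, we can fix $k$ so that the left hand side is at least $\nu_f(0,r)/2$ for every $n$. Letting $n\to\infty$ gives a contradiction. □

The kernel in this proof is centered at the solution, so Proposition 3 describes what fitting can do in principle and is not a computational procedure. For a well-posed problem, some kernel gives quadratic convergence even with constant parameters. For the objective of Corollary 1, no kernel gives strong convergence with constant parameters from more than a nowhere dense set of initial points.

Two questions are not settled here. For a nonquadratic kernel, the parallel method of [10] averages in the primal space and need not satisfy (2.3). Our results cover that method only when the measures are concentrated at single points or the kernel is quadratic. Also, when the minimizer is not unique, we do not know whether a kernel can always be fitted to the objective so that (1.2) converges weakly.

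## REFERENCES

[1] Baillon, J.-B., Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.*, 28, 1978, 369-376.

[2] Bauschke, H.H., Bolte, J. and Teboulle, M., A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Math. Oper. Res.*, 42, 2017, 330-348.

[3] Bauschke, H.H., Borwein, J.M. and Combettes, P.L., Bregman monotone optimization algorithms, *SIAM J. Control Optim.*, 42, 2003, 596-636.

[4] Bauschke, H.H., Burke, J.V., Deutsch, F.R., Hundal, H.S. and Vanderwerff, J.D., A new proximal point iteration that converges weakly but not in norm, *Proc. Amer. Math. Soc.*, 133, 2005, 1829-1835.

[5] Bauschke, H.H. and Combettes, P.L., Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edition, *Springer*, Cham, 2017.

[6] Bauschke, H.H., Matoušková, E. and Reich, S., Projection and proximal point methods: convergence results and counterexamples, *Nonlinear Anal.*, 56, 2004, 715-738.

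[7] Beck, A. and Teboulle, M., A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.*, 2, 2009, 183-202.

[8] Bregman, L.M., The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, *USSR Comput. Math. Math. Phys.*, 7, 1967, 200-217.

[9] Bùi, M.N. and Combettes, P.L., Bregman forward-backward operator splitting, arXiv:1908.03878.

[10] Butnariu, D. and Iusem, A.N., On a proximal point method for convex optimization in Banach spaces, *Numer. Funct. Anal. Optim.*, 18, 1997, 723-744.

[11] Butnariu, D., Iusem, A.N. and Zălinescu, C., On uniform convexity, total convexity and convergence of the proximal point and outer Bregman projection algorithms in Banach spaces, *J. Convex Anal.*, 10, 2003, 35-61.

[12] Deville, R., Godefroy, G. and Zizler, V., Smoothness and Renormings in Banach Spaces, *Longman*, Harlow, 1993.

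[13] Güler, O., On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, 29, 1991, 403-419.

[14] Hundal, H.S., An alternating projection that does not converge in norm, *Nonlinear Anal.*, 57, 2004, 35-61.

[15] Kamimura, S. and Takahashi, W., Strong convergence of a proximal-type algorithm in a Banach space, *SIAM J. Optim.*, 13, 2002, 938-945.

[16] Keith, B., Qin, H. and Reyes Rivas, N., Analysis of Bregman proximal point for the obstacle problem, arXiv:2609.23007.

[17] Kort, B.W. and Bertsekas, D.P., Combined primal-dual and penalty methods for convex programming, *SIAM J. Control Optim.*, 14, 1976, 268-294.

[18] Matoušková, E. and Reich, S., The Hundal example revisited, *J. Nonlinear Convex Anal.*, 4, 2003, 411-427.

[19] Nesterov, Y., A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.*, 27, 1983, 372-376.

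[20] Rockafellar, R.T., Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, 14, 1976, 877-898.

[21] Solodov, M.V. and Svaiter, B.F., Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Program.*, 87, 2000, 189-202.
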